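\documentclass[12pt,a4paper]{article}

\usepackage{enumerate}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{Exact and Almost Exact Inversion Formulas for Orlicz Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which Orlicz (Luxemburg) norms on $\R^n$ are equal, up to a factor $1+\eps$, to $\Ex\max_i|x_iX_i|$ or to $\Ex|\sum_i x_iX_i|$ for some possibly dependent random variables. We show that, after normalization, such a norm agrees on $\R^k$, $2\le k\le n$, with an $\ell_p$-norm up to the factor $\exp(C\sqrt{\eps}\log k+C\sqrt{k/n})$. For large $k$ the first term is optimal, and the second is optimal up to a factor $\log(en/k)$. In particular, an Orlicz space $\ell_M^n$ that is isometric to a subspace of $L_1$ is $C$-isomorphic to some $\ell_p^n$. On the other hand, in every dimension $n\ge3$ the jumps of stable processes give exact representations of explicit Orlicz norms which are not multiples of $\ell_p$-norms.
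\end{abstract}

\section{Introduction}

Orlicz norms describe the size of many probabilistic and combinatorial averages, and for this reason they are a standard tool in the local theory of Banach spaces. Kwapie\'n and Sch\"utt \cite{KS} used them for averages over permutations. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW1,GLSW2} associated with independent identically distributed (iid) integrable random variables $X_1,\ldots,X_n$ an Orlicz function $M$ such that
\begin{equation}\label{eq:glsw}
   c_1\norm{x}_M\le \Ex\max_{1\le i\le n}|x_iX_i|\le c_2\norm{x}_M,\qquad x\in\R^n.
\end{equation}
Christensen, Prochno and Riemer \cite{CPR} inverted this correspondence: if $M'(0)=0$ and $\int y\,dM'(y)=1$, then the law $\Pb(X_i\ge t)=\int_{(0,1/t]}y\,dM'(y)$ yields \eqref{eq:glsw} with absolute constants. Their formula was extended in \cite{ACPP}, where it produces embeddings of Orlicz spaces into $L_1$. Such embeddings exist for all $2$-concave $M$ by the work of Bretagnolle and Dacunha-Castelle \cite{BD} and of Sch\"utt \cite{S}. The uniqueness of the generating distribution is studied in \cite{ASZ}.

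All these results hold up to constants. Here we ask \emph{which Orlicz norms admit an inversion formula with $c_2/c_1$ equal to $1$, or close to $1$}. We allow any dependence between the random variables. For $\eps\ge0$, we say that integrable random variables $X_1,\ldots,X_n$ \emph{generate $\norm{\cdot}_M$ on $\R^n$ up to $1+\eps$} if
\begin{equation}\label{eq:gen}
   \norm{x}_M\le N(x)\le(1+\eps)\norm{x}_M,\qquad x\in\R^n,
\end{equation}
where either
$$
   N(x)=\Ex\max_{1\le i\le n}|x_iX_i|\qquad\text{or}\qquad N(x)=\Ex\Big|\sum_{i=1}^nx_iX_i\Big|.
$$
We speak of generation \emph{by maxima} and \emph{by sums}, respectively. The latter means that $\ell_M^n$ is $(1+\eps)$-isomorphic to a subspace of $L_1$. Fr\'echet and stable variables generate $\ell_p$-norms exactly. The main theorem says that every other example is close to an $\ell_p$-norm.

\begin{thm}\label{thm:main}
Let $n\ge2$, $\eps\ge0$, and let $M$ be an Orlicz function with $M(1)=1$. Suppose that $\norm{\cdot}_M$ is generated on $\R^n$ up to $1+\eps$, by maxima or by sums. Define $p\in[1,\infty)$ by $2^{1/p}=\norm{(1,1)}_M$. Then, for all $2\le k\le n$ and all $x\in\R^k\setminus\{0\}$,
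$$
   \abs{\log\frac{\norm{x}_M}{\norm{x}_p}}\le C\left(\sqrt{\eps}\,\log k+\sqrt{\frac kn}\right),
$$
where $C$ is an absolute constant.
\end{thm}

Thus only the $\ell_p$-norms can be generated exactly in all dimensions. Moreover, an Orlicz space $\ell_M^n$ which embeds isometrically into $L_1$ is within an absolute constant of some $\ell_p^n$, in contrast with the isomorphic results of \cite{BD,S}.

One might suspect that the term $\sqrt{k/n}$ is an artifact of the proof. It is not, because in each fixed dimension there are further exact inversion formulas. Let $1<q<2$, and let $L_1,\ldots,L_n$ be independent $q$-stable L\'evy processes without positive jumps, normalized by $\Ex e^{wL_j(t)}=e^{tw^q}$ for $w\ge0$. Let $T$ be the first time at which $L_1+\dots+L_n$ exceeds $1$, and let $J_j$ be the size of the largest jump of $L_j$ in $[0,T]$.

\begin{thm}\label{thm:exact}
For $1<q<2$ and $n\ge1$, the formulas
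$$
   M_1(t)=\frac{2}{n\Gamma(-q)}\int_0^ts^{2q-1}e^{-1/s^2}ds,\qquad
   M_2(t)=\frac{1-\operatorname{Re}\,(1+\mathrm it)^q}{n}
$$
define Orlicz functions with the following properties.
\begin{enumerate}[(i)]
\item With $X_j=\sqrt{J_j/\pi}$, we have $\Ex\max_{j}|x_jX_j|=\norm{x}_{M_1}$ for all $x\in\R^n$.
\item The space $\ell_{M_2}^n$ is isometric to a subspace of $L_1$.
\end{enumerate}
For $n\ge3$, neither norm is a multiple of an $\ell_p$-norm on $\R^n$.
\end{thm}

To discuss optimality, we measure the deviation from the $\ell_p$-norms by
$$
   \omega_k(M)=\inf_{a>0,\ 1\le p\le\infty}\ \sup_{x\in\R^k\setminus\{0\}}\abs{\log\frac{\norm{x}_M}{a\norm{x}_p}}.
$$

\begin{thm}\label{thm:sharp}
There are absolute constants $c,C>0$ such that the following holds.
\begin{enumerate}[(i)]
\item Let $0<\eps\le1$ and $k\ge e^{C/\sqrt\eps}$. There is an Orlicz function $M$ with $\omega_k(M)\ge c\sqrt\eps\log k$ whose norm is generated on every $\R^n$ up to $1+\eps$, both by maxima of iid variables and by sums of iid variables.
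\item Let $n\ge C$, $4\le k\le n$ and $q=2-1/(4\log(en/k))$. Then the functions of Theorem \ref{thm:exact} satisfy
$$
   \omega_k(M_1)\ge\frac{c\sqrt{k/n}}{\sqrt{\log(en/k)}},\qquad
   \omega_k(M_2)\ge\frac{c\sqrt{k/n}}{\log(en/k)}.
$$
\end{enumerate}
\end{thm}

We do not know whether the logarithmic gap in (ii) can be closed. The dependence in Theorem \ref{thm:exact}(i) is essential: for maxima of $n\ge4$ iid variables, only the Fr\'echet laws generate an Orlicz norm exactly (Proposition \ref{prop:iid}).

The closest isometric result that we know is the second derivative test of Koldobsky and Lonke \cite{KL}. It excludes an isometric embedding of $\ell_M^3$ into $L_1$ for smooth $M$ with $M'(0)=M''(0)=0$, and so it does not apply to $2$-concave functions. Almost isometric embeddings between Orlicz sequence spaces were recently studied by de Rancourt and Fakhoury \cite{RF}. In extreme value theory, the norms $\Ex\max_i|x_iX_i|$ are called $D$-norms or stable tail dependence functions \cite{F}. Mai investigated the iid case \cite{M1} and gave an integral representation of all symmetric ones in infinite dimension \cite{M2}. Genest and Rivest \cite{GR} showed that the Gumbel copulas, which correspond to the $\ell_p$-norms, are the only Archimedean extreme value copulas. Their hypothesis describes all level sets of the norm by one additive function, whereas an Orlicz function describes only the unit sphere. To our knowledge, the question of which $D$-norms are Orlicz norms has not been considered before.

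\section{Preliminaries}

By an Orlicz function we mean a convex function $M:[0,\infty)\to[0,\infty)$ with $M(0)=0$ that is not identically zero. It is non-degenerate if $M(t)>0$ for $t>0$. For $u>0$ there is exactly one $t$ with $M(t)=u$. We denote it by $\mu(u)$ and put $\mu(0)=0$. For a vector $x$ of any finite length, let
$$
   \rho(x)=\sum_iM(|x_i|),\qquad \norm{x}_M=\inf\{t>0:\rho(x/t)\le1\}.
$$
Then $\norm{x}_M=1$ if and only if $\rho(x)=1$. The space $\ell_M^n$ is $\R^n$ with this norm. Passing from $M(t)$ to $M(at)$ multiplies the norm by $a$, so the condition $M(1)=1$ is only a normalization. We refer to \cite[Chapter 4]{LT} for background.

We write $x\oplus y$ for the concatenation of two vectors and pad vectors with zeros when needed. We put $\mathbf 1_m=(1,\ldots,1)\in\R^m$ and $\lambda_m=\norm{\mathbf 1_m}_M=1/\mu(1/m)$. If $M(1)=1$, then $1<\lambda_2\le2$, so the number $p$ in Theorem \ref{thm:main} is well defined. The letters $c,C$ denote positive absolute constants which may change from line to line. The constants in $O(\cdot)$ are absolute as well, and $a\sim b$ means $ca\le b\le Ca$.

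The following lemma expresses that, in two dimensions, the larger coordinate carries at least half of the weight.

\begin{lem}\label{lem:two}
The function $g(s)=\log\norm{(1,e^{-s})}_M$ is $\frac12$-Lipschitz on $[0,\infty)$. Moreover, if $0\le b\le a\le a'$ and $a>0$, then
$$
   \norm{(a',b)}_M\ge\sqrt{a'/a}\,\norm{(a,b)}_M.
$$
\end{lem}
\begin{proof}
Let $0<t\le t'\le1$. The vector $(1,t')/(1+t')$ is a convex combination of $(1,t)/(1+t)$ and $(t,1)/(1+t)$. Since $(1+t)/\sqrt t$ decreases on $(0,1]$,
$$
   1\le\frac{\norm{(1,t')}_M}{\norm{(1,t)}_M}\le\frac{1+t'}{1+t}\le\sqrt{\frac{t'}{t}}.
$$
This is the first claim. The second is clear for $b=0$, and otherwise follows with $t=b/a'$ and $t'=b/a$.
\end{proof}

A random variable with the Fr\'echet distribution function $\exp(-(a/t)^r)$, $r>1$, has mean $a\Gamma(1-1/r)$. Hence
\begin{equation}\label{eq:frechet}
   h_r(t)=\big(\Gamma(1-1/r)\,t\big)^{-r}\quad\text{satisfies}\quad\int_0^\infty\big(1-e^{-h_r(t)}\big)dt=1.
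\end{equation}
Consequently, iid variables with distribution function $e^{-h_r}$ generate $\norm{\cdot}_r$ exactly by maxima. We shall also use the following classical theorem, see \cite{BDK}.

\begin{thm}\label{thm:bdk}
A normed space $(\R^n,\norm{\cdot})$ is isometric to a subspace of $L_1$ if and only if $x\mapsto e^{-\norm{x}}$ is positive definite.
\end{thm}

\section{The Stability Estimate}

We first describe the idea. If $\rho(x)=\rho(y)=\frac12$, then $x\oplus x$, $x\oplus y$ and $y\oplus y$ all have Orlicz norm $1$. So \eqref{eq:gen} gives
\begin{equation}\label{eq:flat}
   2N(x\oplus y)-N(x\oplus x)-N(y\oplus y)\le2\eps.
\end{equation}
Up to an error caused by the finite dimension, the left-hand side is a squared distance in a Hilbert space. It follows that $x$ can be replaced by $y$ inside a longer vector at a cost of order $\sqrt\eps$. This is an approximate form of the property by which Bohnenblust \cite{Bo} characterized the $L_p$-norms. We then use it to show that $\mu$ is almost multiplicative.

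Until the end of the proof of Theorem \ref{thm:main} we work under its assumptions and write $\norm{\cdot}=\norm{\cdot}_M$. For every integer $k\ge1$, including $k>n$, let
$$
   \delta_k=\sqrt\eps+\sqrt{k/n},
$$
and write $a\approx_kb$ if $\abs{\log(a/b)}\le C\delta_k$. Since $\delta_{2k}\le2\delta_k$, the relation $\approx_{2k}$ implies $\approx_k$.

\begin{lem}\label{lem:key}
Let $k\ge1$ and $x,y,z\in\R^k$ with $\rho(x)=\rho(y)=\frac12$. Then $\norm{x\oplus z}\approx_k\norm{y\oplus z}$.
\end{lem}
\begin{proof}
By convexity $\rho(2x)\ge1$, so $\frac12\le\norm x\le1$, and likewise for $y$. Hence both norms in the statement lie between $(1+\norm z)/3$ and $1+\norm z$. We may therefore assume that $\eps\le1$ and $k\le n/2$, and it suffices to bound their difference by $C\delta_k(1+\norm z)$.

Applying an independent uniform random permutation and independent random signs to $X_1,\ldots,X_n$ preserves \eqref{eq:gen}. So we may assume that their joint law, and hence $N$, is invariant under permutations and changes of sign.

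For $v\in\R^n$, let $Y_v$ be $\max_i|v_iX_i|$ or $|\sum_iv_iX_i|$, according to the case. If $v$ and $w$ have disjoint supports, then $N(v+w)=\Ex\max(Y_v,Y_w)$. For sums this follows from the invariance under signs and from $|a+b|+|a-b|=2\max(|a|,|b|)$. Let $\xi_v\in L_2(\Omega\times(0,\infty))$ be the indicator function of $\{t<Y_v\}$. Then $\langle\xi_v,\xi_v\rangle=N(v)$ and, for disjointly supported $v,w$,
\begin{equation}\label{eq:inner}
   \langle\xi_v,\xi_w\rangle=\Ex\min(Y_v,Y_w)=N(v)+N(w)-N(v+w).
\end{equation}

We now average over blocks, as in the standard bound for correlations of finitely many exchangeable variables \cite{A}. Let $m=\lfloor n/k\rfloor-1\ge n/(3k)$ and choose $m+1$ disjoint blocks of $k$ coordinates. Denote by $x^j,y^j,z^j$ the copies of $x,y,z$ on the $j$-th block, and put
$$
   \zeta_j=\xi_{x^j}-\xi_{y^j},\qquad\zeta=\frac1m\sum_{j=1}^m\zeta_j.
$$
We have $\langle\zeta_j,\zeta_j\rangle\le N(x)+N(y)\le4$. For $i\ne j$, formula \eqref{eq:inner} shows that $\langle\zeta_i,\zeta_j\rangle$ is the left-hand side of \eqref{eq:flat}. Thus
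$$
   \langle\zeta,\zeta\rangle\le\frac4m+2\eps\le12\,\delta_k^2.
$$
Using \eqref{eq:inner} again and the Cauchy--Schwarz inequality,
$$
   \abs{N(x)-N(y)-N(x\oplus z)+N(y\oplus z)}=\abs{\langle\zeta,\xi_{z^{m+1}}\rangle}\le4\delta_k\sqrt{N(z)}.
$$
This holds for every $z\in\R^k$. Since $|N(x\oplus x)-N(y\oplus x)|\le\eps\le\delta_k$, the choice $z=x$ gives $|N(x)-N(y)|\le C\delta_k$. Therefore, for general $z$,
$$
   |N(x\oplus z)-N(y\oplus z)|\le C\delta_k(1+\norm z).
$$
By \eqref{eq:gen}, replacing $N$ by $\norm{\cdot}$ costs at most $\eps(1+\norm z)$.
\end{proof}

\begin{lem}\label{lem:modular}
Let $k\ge1$ and $x,z\in\R^k$ with $x\ne0$.
\begin{enumerate}[(a)]
\item We have $\norm{x\oplus z}\approx_k\big\|(\norm x)\oplus z\big\|$ and $\norm{x\oplus x}\approx_k\lambda_2\norm x$.
\item If $\frac18\le\rho(x)\le1$, then $\norm x\approx_k\mu(\rho(x))$.
\end{enumerate}
\end{lem}
\begin{proof}
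(a) By homogeneity we may assume $\rho(x)=\frac12$. Lemma \ref{lem:key} with $y=(\mu(\frac12),0,\ldots,0)$ gives $\norm{x\oplus z}\approx_k\|(\mu(\frac12))\oplus z\|$. With $0$ in place of $z$, it gives $\norm x\approx_k\mu(\frac12)$. Multiplying one coordinate by $e^{s}$ changes the logarithm of the norm by at most $|s|$, so the first claim follows. Applying it twice gives the second.

(b) Let $u=\rho(x)$, and suppose first that $u\ge\frac12$. Put $b=\mu(1-u)$, so that $b\le\mu(\frac12)\le\mu(u)$. There is $s\in(0,1]$ with $\rho(sx)=\frac12$, and $\norm x\ge\norm{sx}\approx_k\mu(\frac12)\ge b$. Hence $a=\max(\norm x,b)$ satisfies $a\approx_k\norm x$. By (a),
$$
   \norm{(a,b)}\approx_k\norm{x\oplus b}=1=\norm{(\mu(u),b)}.
$$
Both $a$ and $\mu(u)$ are at least $b$, so Lemma \ref{lem:two} yields $a\approx_k\mu(u)$, as required.

If the claim is known for the value $2u$ and all $k$, we apply it to $x\oplus x$ and to $(\mu(u),\mu(u))$ and obtain
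$$
   \lambda_2\norm x\approx_k\norm{x\oplus x}\approx_k\mu(2u)\approx_k\lambda_2\mu(u).
$$
Two such steps cover $\frac18\le u\le\frac12$.
\end{proof}

\begin{lem}\label{lem:power}
Let $R(u)=\log\big(\mu(u)/u^{1/p}\big)$. Then, for all $0<u\le1$,
\begin{align}
   |R(u)-R(u/2)|&\le C\Big(\sqrt\eps+\frac1{\sqrt{un}}\Big),\label{eq:step}\\
   |R(u)|&\le C\Big(\sqrt\eps\,\log\frac2u+\frac1{\sqrt{un}}\Big).\label{eq:R}
\end{align}
\end{lem}
\begin{proof}
Let $k=\lfloor1/u\rfloor$. The vectors $\mu(u)\mathbf 1_k$ and $\mu(u/2)\mathbf 1_{2k}$ have the same value $\rho=ku\in[\frac12,1]$. By Lemma \ref{lem:modular},
$$
   \mu(u)\lambda_k\approx_k\mu(u/2)\lambda_{2k}\approx_k\mu(u/2)\lambda_2\lambda_k.
$$
As $\lambda_2=2^{1/p}$, this is \eqref{eq:step}.

Write $\delta=\delta_1$. We show that $R=O(\delta)$ on $[\frac12,1]$. For $\frac18\le v\le u\le1$, Lemma \ref{lem:modular}(b) and \eqref{eq:step} give
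$$
   \mu\Big(\frac{u+v}2\Big)\approx_1\norm{(\mu(u/2),\mu(v/2))}\approx_1\lambda_2^{-1}\norm{(\mu(u),\mu(v))}.
$$
With $f=\log\mu$ and the function $g$ of Lemma \ref{lem:two}, this reads
\begin{equation}\label{eq:mean}
   f\Big(\frac{u+v}2\Big)=f(u)+g\big(f(u)-f(v)\big)-\log\lambda_2+O(\delta).
\end{equation}
Fix $a\in[\frac12,1]$ and consider the continuous function
$$
   D(u)=f(au)-f(a)-f(u)=R(au)-R(a)-R(u),\qquad\tfrac14\le u\le1.
$$
Subtract \eqref{eq:mean} for $(u,v)$ from \eqref{eq:mean} for $(au,av)$. Since $g$ is $\frac12$-Lipschitz, we get for $\frac14\le v\le u\le1$
\begin{equation}\label{eq:contract}
   \abs{D\Big(\frac{u+v}2\Big)-D(u)}\le\frac12|D(u)-D(v)|+O(\delta).
\end{equation}
Furthermore, $D(1)=0$, and $D(u/2)=D(u)+O(\delta)$ for $u\in[\frac12,1]$ by \eqref{eq:step}. Hence $D(\frac12)=O(\delta)$, and \eqref{eq:contract} with $u=1$, $v=\frac12$ gives $D(\frac34)=O(\delta)$.

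Let $K=\max_{[1/4,1]}|D|$. Every $w\in[\frac12,1]$ equals $(u+v)/2$ for some $u\in\{\frac34,1\}$ and $v\in[\frac14,u]$. So \eqref{eq:contract} gives $|D(w)|\le K/2+O(\delta)$, and then also $|D(w/2)|\le K/2+O(\delta)$. It follows that $K=O(\delta)$.

We finish with a doubling argument in the manner of Hyers \cite{H}. Let $K'=\max_{[1/2,1]}|R|$. For $a\in[\frac12,1]$ we have just shown that $2R(a)=R(a^2)+O(\delta)$. One of $a^2$ and $2a^2$ lies in $[\frac12,1]$, so $|R(a^2)|\le K'+O(\delta)$ by \eqref{eq:step}. Thus $2K'\le K'+O(\delta)$, that is, $K'=O(\delta)$.

For general $u$, choose $j\ge0$ with $2^ju\in(\frac12,1]$. Summing \eqref{eq:step} over the points $2u,4u,\ldots,2^ju$ proves \eqref{eq:R}.
\end{proof}

It remains to pass from $\mu$ to the norm, with constants that do not depend on $p$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\kappa=\sqrt\eps\log k+\sqrt{k/n}$. Since $\log(2/u)\le2\log k+(ku)^{-1/2}$, estimate \eqref{eq:R} gives an absolute constant $C_0$ with
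\begin{equation}\label{eq:kappa}
   |R(u)|\le C_0\kappa\big(1+(ku)^{-1/2}\big),\qquad0<u\le1.
\end{equation}
Let $x\in\R^k$ with $\norm x=1$, and put $u_i=M(|x_i|)$. Then $\sum u_i=1$ and $\sum\sqrt{u_i/k}\le1$. Whenever $u_i>0$, we have $|x_i|^p=u_ie^{pR(u_i)}$. By Jensen's inequality and \eqref{eq:kappa},
$$
   \log\norm x_p\ge\frac1p\log\sum_{u_i>0}u_ie^{pR(u_i)}\ge\sum_{u_i>0}u_iR(u_i)\ge-2C_0\kappa.
$$

For the upper bound, let $\beta=\min(1,p^2\kappa^2)$ and $v_i=\max(u_i,\beta/k)\in(0,1]$. Then $|x_i|\le\mu(v_i)$, so that
$$
   \norm x_p^p\le\sum_{i=1}^kv_ie^{pR(v_i)},\qquad\sum_{i=1}^kv_i\le1+\beta\le2.
$$
If $p\kappa\ge1$, then $R(v_i)\le2C_0\kappa$, and $\log\norm x_p\le2C_0\kappa+\frac1p\le(2C_0+1)\kappa$. If $p\kappa<1$, then $pC_0\kappa(1+(kv_i)^{-1/2})\le2C_0$. Using \eqref{eq:kappa} and $e^s\le1+e^{2C_0}s$ on $[0,2C_0]$, we obtain
$$
   \norm x_p^p\le1+\beta+Cp\kappa\sum_{i=1}^k\big(v_i+\sqrt{v_i/k}\big)\le1+Cp\kappa.
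$$
So $\log\norm x_p\le C\kappa$ in this case as well.
\end{proof}

For the next statement, recall the indices of a non-degenerate Orlicz function,
$$
   \alpha_M=\sup\Big\{r:\sup_{0<s,t\le1}\frac{M(st)}{M(s)t^r}<\infty\Big\},\quad
   \beta_M=\inf\Big\{r:\inf_{0<s,t\le1}\frac{M(st)}{M(s)t^r}>0\Big\}.
$$

\begin{cor}\label{cor:all}
Let $M$ be an Orlicz function with $M(1)=1$.
\begin{enumerate}[(i)]
\item If $\ell_M^n$ is $(1+\eps)$-isomorphic to a subspace of $L_1$, then it is $Cn^{C\sqrt\eps}$-isomorphic to some $\ell_p^n$.
\item The norm $\norm{\cdot}_M$ is generated by maxima on $\R^n$ up to $1+\eps$ for all $n$ and all $\eps>0$ if and only if $M(t)=t^p$ on $[0,1]$ for some $1\le p<\infty$. For sums the same holds with $1\le p\le2$.
\item If $M$ is non-degenerate and $\norm{\cdot}_M$ is generated on every $\R^n$ up to $1+\eps$, by maxima or by sums, then $1/\alpha_M-1/\beta_M\le C\sqrt\eps$.
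\end{enumerate}
\end{cor}
\begin{proof}
Part (i) is the case $k=n$ of Theorem \ref{thm:main}.

In (ii), letting $n\to\infty$ and $\eps\to0$ in \eqref{eq:R} gives $R=0$. For sums, $p\le2$ because $L_1$ has cotype $2$. Conversely, for $p=1$ we take disjointly supported variables. For $p>1$ we take iid Fr\'echet or iid symmetric $p$-stable variables, respectively.

In (iii), we let $n\to\infty$ in \eqref{eq:step} and iterate. As $\mu$ is monotone, there is $B>0$ such that
$$
   B^{-1}v^{1/p+C\sqrt\eps}\le\frac{\mu(uv)}{\mu(u)}\le Bv^{1/p-C\sqrt\eps},\qquad0<u,v\le1.
$$
With $u=M(s)$ and $uv=M(st)$, this gives $1/\alpha_M\le1/p+C\sqrt\eps$ and $1/\beta_M\ge1/p-C\sqrt\eps$.
\end{proof}

\begin{rem}
Equivalent Orlicz functions have the same indices. So if $\alpha_M<\beta_M$, no change to an equivalent Orlicz function allows an inversion formula whose ratio $c_2/c_1$ is independent of $n$ and arbitrarily close to $1$.
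\end{rem}

For iid variables no averaging over blocks is needed, and four coordinates suffice.

\begin{prop}\label{prop:iid}
Let $n\ge4$ and $M(1)=1$. If iid variables $X_1,\ldots,X_n$ satisfy $\Ex\max_i|x_iX_i|=\norm x_M$ on $\R^n$, then there is $1<p<\infty$ such that $|X_1|$ has distribution function $e^{-h_p}$ and $\norm{\cdot}_M=\norm{\cdot}_p$ on $\R^n$.
\end{prop}
\begin{proof}
For $x\in\R^2$, let $F_x$ be the distribution function of $\max(|x_1X_1|,|x_2X_2|)$. By independence, $\norm{x\oplus y}_M=\int_0^\infty(1-F_xF_y)\,dt$. So if $\rho(x)=\rho(y)=\frac12$, then
$$
   \int_0^\infty(F_x-F_y)^2dt=2\norm{x\oplus y}_M-\norm{x\oplus x}_M-\norm{y\oplus y}_M=0.
$$
Take $y=(\mu(\frac12),0)$. By homogeneity, $\max(|x_1X_1|,|x_2X_2|)$ is distributed as a positive multiple of $|X_1|$ for every $x\ne0$. By induction, the distribution function $F$ of $|X_1|$ satisfies $F(t)^m=F(t/a_m)$ for all $m$, with suitable $a_m>0$. Since $a_2=\lambda_2>1$, it is not a point mass.

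By the Fisher--Tippett--Gnedenko theorem \cite[Chapter 0]{Re}, a max-stable law that is not a point mass and has support bounded from below is a shifted Fr\'echet law. The shift is zero because $F^2$ and $F$ have the same left endpoint and $a_2>1$. Finally, $\Ex|X_1|=1$ forces $p>1$ and determines the scale.
\end{proof}

\begin{rem}
The proposition fails for $n=2$. If the $X_i$ take the values $0$ and $2$ with probability $\frac12$, then $\Ex\max(aX_1,bX_2)=a+b/2$ for $a\ge b\ge0$. This is the Orlicz norm of $M(t)=\max(3t/4,(3t-1)/2)$. We leave the case $n=3$ open.
\end{rem}

\section{The Exact Inversion Formula}

Let $1<q<2$ and $d\nu(v)=v^{-q-1}dv/\Gamma(-q)$ on $(0,\infty)$. Then
\begin{equation}\label{eq:lk}
   z^q=\int_0^\infty(e^{-zv}-1+zv)\,d\nu(v),\qquad\operatorname{Re}z\ge0,
\end{equation}
and the jump sizes $|\Delta L_j(s)|$ form a Poisson point process with intensity $ds\,d\nu$, see \cite{Be1}. The process $S=L_1+\dots+L_n$ is centered and has no positive jumps. Hence, almost surely, $T<\infty$ and $S(T)=1$.

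For a single stable process, it is known from the work of Bertoin \cite{Be2} that the largest jump before a first passage time has a Fr\'echet law. The next lemma shows that for several processes the joint law of the jumps is governed by an Orlicz norm.

\begin{lem}\label{lem:mart}
Let $\varphi:[0,\infty)\to[-1,1]$ be a Borel function with $1-\varphi(v)\le v^2$, and suppose that
$$
   M(t)=\frac1n\int_0^\infty e^{-v}\big(1-\varphi(tv)\big)\,d\nu(v)
$$
is an Orlicz function. Then, for all $x\in\R^n$,
$$
   \Ex\prod_{j=1}^n\prod_{s\le T}\varphi\big(|x_j\Delta L_j(s)|\big)=e^{-\norm x_M}.
$$
\end{lem}
\begin{proof}
We may assume $x\ne0$. Let $P(t)$ be the double product with $t$ in place of $T$. It converges because the jumps are square summable on bounded intervals.

Fix $w,a>0$. The jumps of $L_j$ of size larger than $a$ form a compound Poisson process, which is independent of the rest of $L_j$. For a bounded Borel function $\psi$, the product of $\psi(|\Delta L_j(s)|)$ over these jumps up to time $t$ has mean $\exp(t\int_a^\infty(\psi-1)\,d\nu)$. Comparing $\psi(v)=e^{-wv}\varphi(|x_j|v)$ with $\psi(v)=e^{-wv}$, we obtain
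\begin{multline*}
   \Ex\Big[e^{wL_j(t)}\prod_{s\le t,\ |\Delta L_j(s)|>a}\varphi\big(|x_j\Delta L_j(s)|\big)\Big]\\
   =\exp\Big(tw^q-t\int_a^\infty e^{-wv}\big(1-\varphi(|x_j|v)\big)\,d\nu(v)\Big).
\end{multline*}
Let $a\to0$. On the left we use dominated convergence. By the scaling of $\nu$, the integral on the right tends to $nw^qM(|x_j|/w)$. Multiplying over $j$ gives
$$
   \Ex\big[e^{wS(t)}P(t)\big]=\exp\Big(tnw^q\Big(1-\sum_{j=1}^nM(|x_j|/w)\Big)\Big).
$$
For $w=\norm x_M$ the right-hand side equals $1$. Since the increments are stationary and independent, $e^{wS(t)}P(t)$ is then a right-continuous martingale. Its absolute value is at most $e^w$ on $[0,T]$, so optional stopping yields $1=e^w\,\Ex P(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) Let $\varphi$ be the indicator function of $[0,1]$. The function in Lemma \ref{lem:mart} is then
$$
   M_0(t)=\frac1n\int_{1/t}^\infty e^{-v}d\nu(v)=\frac1{n\Gamma(-q)}\int_0^ts^{q-1}e^{-1/s}ds.
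$$
Its derivative is increasing, so $M_0$ and $M_1(t)=M_0(t^2)$ are Orlicz functions. Applying the lemma to the vector $(x_j^2/t^2)_j$, we get
$$
   \Pb\Big(\max_j|x_j|\sqrt{J_j}\le t\Big)=\exp\big(-\|(x_j^2)_j\|_{M_0}/t^2\big)=\exp\big(-\norm x_{M_1}^2/t^2\big).
$$
This Fr\'echet law has mean $\Gamma(\frac12)\norm x_{M_1}=\sqrt\pi\norm x_{M_1}$.

(ii) Let $\varphi=\cos$. By \eqref{eq:lk} with $z=1$ and $z=1+\mathrm it$, the function in Lemma \ref{lem:mart} is $M_2$. It is an Orlicz function, since $M_2(0)=M_2'(0)=0$ and
$$
   M_2''(t)=\frac{q(q-1)}n\operatorname{Re}\,(1+\mathrm it)^{q-2}>0.
$$
The lemma gives $e^{-\norm x_{M_2}}=\Ex\prod_j\prod_{s\le T}\cos(x_j\Delta L_j(s))$. Products, pointwise limits and averages of positive definite functions are positive definite, so Theorem \ref{thm:bdk} applies.

Finally, suppose that $\norm{\cdot}_M=a\norm{\cdot}_p$ on $\R^3$. Then $p<\infty$ because $\lambda_2>\lambda_1$. The function $\phi(u)=M(u^{1/p}/a)$ satisfies
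$$
   \phi(u)+\phi(v)=1-\phi(1-u-v)=\phi(u+v),\qquad u,v\ge0,\ u+v\le1.
$$
So $\phi$ is linear on $[0,1]$, and $M$ is a multiple of a power near $0$. This is false for $M_1$, which vanishes to infinite order at $0$. It is also false for $M_2$, which is analytic, of order $t^2$ at $0$ and of order $t^q$ at infinity.
\end{proof}

We close with two examples, which together prove Theorem \ref{thm:sharp}. Both use the inequality
\begin{equation}\label{eq:test}
   \abs{\log\frac{\lambda_m\lambda_{ml^2}}{\lambda_{ml}^2}}\le4\,\omega_k(M),\qquad ml^2\le k.
\end{equation}
It holds because the quotient equals $1$ for every multiple of an $\ell_p$-norm.

The first example explains the square root of $\eps$. When two exponents at distance $\gamma$ are mixed, the inversion can be carried out with an error of order $\gamma^2$.

\begin{exa}\label{ex:mix}
Let $0<\gamma\le\frac12$, $0\le\theta\le1$ and $M(t)=\theta t^{2-\gamma}+(1-\theta)t^2$. Then $\norm{\cdot}_M$ is generated on every $\R^n$ up to $1+C\gamma^2$, both by maxima and by sums of iid variables. If $l=\lfloor\sqrt k\rfloor$ and $\theta=l^{-\gamma/2}$, then
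$$
   4\,\omega_k(M)\ge\frac\gamma4\log l-\log4.
$$
\end{exa}
\begin{proof}
With $h_r$ as in \eqref{eq:frechet}, put $H=\theta h_{2-\gamma}+(1-\theta)h_2$. For maxima, let $X_i$ have distribution function $e^{-H}$. For sums, let $X_i$ have characteristic function $\exp(-H(2/(\pi|s|)))$, so that it is the sum of a symmetric $(2-\gamma)$-stable variable and an independent Gaussian one. In both cases
$$
   N(x)=\int_0^\infty\Big(1-\exp\Big(-\sum_{x_i\ne0}H(t/|x_i|)\Big)\Big)dt.
$$
For sums, this is the formula $\Ex|Y|=\frac2\pi\int_0^\infty(1-\Ex\cos sY)s^{-2}ds$ after the substitution $s=2/(\pi t)$.

If $\norm x_M=1$, the sum in the exponent equals $\sigma h_{2-\gamma}(t)+(1-\sigma)h_2(t)$, where $\sigma=\theta\sum|x_i|^{2-\gamma}\in[0,1]$. For $a,b\ge0$, Taylor's formula gives
$$
   0\le\sigma e^{-a}+(1-\sigma)e^{-b}-e^{-\sigma a-(1-\sigma)b}\le(a-b)^2e^{-\min(a,b)}.
$$
Together with \eqref{eq:frechet}, this yields
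$$
   0\le N(x)-1\le\int_0^\infty(h_{2-\gamma}-h_2)^2e^{-\min(h_{2-\gamma},h_2)}dt.
$$
For $r\in[\frac32,2]$ we have $|\partial_rh_r(t)|\le C(1+\abs{\log t})\max(t^{-2},t^{-3/2})$, and $h_r(t)\ge ct^{-3/2}$ when $t\le1$. So the integral is at most $C\gamma^2$.

Now let $\theta=l^{-\gamma/2}$. Then $lM(l^{-1/2})\le2$, so $\lambda_l\le2\sqrt l$ by convexity. Moreover, $\lambda_1=1$ and $\lambda_{l^2}\ge(\theta l^2)^{1/(2-\gamma)}\ge l^{1+\gamma/4}$. It remains to apply \eqref{eq:test} with $m=1$.
\end{proof}

The choice $\gamma=c\sqrt\eps$ gives Theorem \ref{thm:sharp}(i). The second example is part (ii).

\begin{exa}\label{ex:stable}
Let $n\ge C$, $4\le k\le n$, $\eta=1/(4\log(en/k))$ and $q=2-\eta$. Then
$$
   \omega_k(M_1)\ge c\sqrt{\eta k/n}\qquad\text{and}\qquad\omega_k(M_2)\ge c\,\eta\sqrt{k/n}.
$$
\end{exa}
\begin{proof}
Note that $\frac74\le q<2$. We claim that $M=M_0$ and $M=M_2$ both satisfy
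\begin{equation}\label{eq:expand}
   M(t)=At^q\big(1-bt^{-1}+O(bt^{-3/2})\big),\qquad t\ge2,
\end{equation}
for suitable $A,b>0$. For $M_0$, the inequality $0\le e^{-y}-1+y\le y^{3/2}$ gives \eqref{eq:expand} with
$$
   A=\frac1{qn\Gamma(-q)}\sim\frac\eta n,\qquad b=\frac q{q-1}\sim1.
$$
For $M_2$, we use the binomial series
$$
   \operatorname{Re}\,(1+\mathrm it)^q=\sum_{j\ge0}\binom qjt^{q-j}\cos\frac{\pi(q-j)}2.
$$
The term $j=2$ equals $1+O(\eta\log t)$, and $|\binom qj|\le\eta$ for $j\ge3$. Since $t^{-q}\log t=O(t^{-3/2})$, we obtain \eqref{eq:expand} with
$$
   A=\frac{\cos(\pi\eta/2)}n\sim\frac1n,\qquad b=q\tan\frac{\pi\eta}2\sim\eta.
$$

Let $c_0$ be a small absolute constant, let $j\le4c_0n$, and put $s_j=(jA)^{1/q}=O(\sqrt{c_0})$. Since $M(2)\le CA<1/j=M(1/\lambda_j)$, we may use \eqref{eq:expand} at $t=1/\lambda_j$. This gives
$$
   \lambda_j^q=s_j^q\big(1-b\lambda_j+O(b\lambda_j^{3/2})\big).
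$$
We deduce first $\lambda_j\le Cs_j$, then $\lambda_j=s_j(1+O(s_j))$, and finally
$$
   \log\lambda_j=\log s_j-\frac bqs_j+O\big(bs_j^{3/2}\big).
$$
Assume $n\ge1/c_0$ and take $m=\lfloor\min(k/4,c_0n)\rfloor$, so that $m\sim k$. If $c_0$ is small enough, then
$$
   \abs{\log\frac{\lambda_m\lambda_{4m}}{\lambda_{2m}^2}}=\frac bq\big(2^{1/q}-1\big)^2s_m+O\big(bs_m^{3/2}\big)\ge c\,b\,s_m.
$$
Since $\frac1q=\frac12+\frac\eta{2q}$, our choice of $\eta$ gives $(k/n)^{1/q}\sim\sqrt{k/n}$ and $\eta^{1/q}\sim\sqrt\eta$. Hence $bs_m\sim\sqrt{\eta k/n}$ for $M_0$, and $bs_m\sim\eta\sqrt{k/n}$ for $M_2$. Passing from $M_0$ to $M_1$ replaces each $\lambda_j$ by $\sqrt{\lambda_j}$. Both claims now follow from \eqref{eq:test} with $l=2$.
\end{proof}

The case $k=n$ shows that, even for $\eps=0$, the ratio between $\norm{\cdot}_M$ and the nearest multiple of an $\ell_p$-norm on $\R^n$ need not tend to $1$ as $n\to\infty$.

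\end{document}
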